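# Sequential Selection with Memory When the Search Chooses the Sample Sizes

Claude

*Autonomous unpublished manuscript*

Sequential Selection with Memory (SSM) reuses the observations that an optimization search has already collected. Its guarantee treats the inherited sample sizes as constants, although the search chooses them by looking at the data. We determine the cost of this dependence for independent normal outputs. The nominal error probability $\alpha$ can be exceeded. However, for a fixed candidate set that satisfies the indifference-zone condition, the error probability is at most $4\alpha$ however the sample sizes were chosen. The underlying pairwise bound holds simultaneously over all calls in a run.

For two solutions with known variances, we find the worst-case ratio of actual to nominal error as $\alpha\to0$. It tends to 2 for arbitrary sample sizes, to an optimal-stopping constant between 1.23 and 1.9 for sequential searches, and to 1 for sequential searches with the variances held fixed. If SSM's statistic is replaced by the usual one for unequal sample sizes, the last ratio grows like $\sqrt{\pi\ln(1/\alpha)}$.

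Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Theory

Additional Key Words and Phrases: Adaptive sampling, maximal inequalities, ranking and selection

## 1. INTRODUCTION

By the *memory* of a selection procedure we mean the numbers of observations that its candidates already have when it is called. Pichitlamken and Nelson [2003] call SSM at every step of their NP+SSM+HC algorithm, and each call inherits all earlier observations. SSM uses the triangular continuation region of Fabian [1974] and Kim and Nelson [2001], and its validity for given sample sizes is established in Pichitlamken et al. [2006].

Inside a search, however, the sample sizes are not given. A solution that looks good is revisited, while one that looks poor is left alone. We ask how far such a search can raise the error probability of SSM.

The closest earlier work is Eckman and Henderson [2018]. They observe that search data are conditionally dependent given the identities of the solutions visited, and they show experimentally that reusing the data can violate selection guarantees. The dependence that we study acts through the sample sizes, and it is present even when the candidates are fixed.

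Robbins and Siegmund [1974] show that a suitably weighted difference of two normal means behaves like Brownian motion under translation-invariant sampling rules. Jennison et al. [1982] discuss the difficulties that arise with more populations, and Hong [2006] builds selection procedures on a statistic of this type. Kaufmann and Koolen [2021] give deviation inequalities that are valid under every sequential sampling rule. Manole and Ramdas [2023] give two-sample inequalities that are uniform in both sample sizes. The last two approaches enlarge the boundary by iterated-logarithm terms, so they do not assess the boundary that SSM uses.

The obstacle is that Ville's maximal inequality fails for martingales with two time indices [Cairoli 1970]. If the nominal pairwise error is $e^{-x}/2$, then bounding each solution's excursions separately gives $(1+x)e^{-x}$, which loses an unbounded factor. We reduce this bound to $2e^{-x}$ with an inequality for sums of Brownian running maxima, and we then identify the sharp asymptotic constants.

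Section 2 describes SSM and the kinds of memory that we allow. Section 3 states the guarantees, and Section 4 compares SSM with its natural competitor. Section 5 concludes. The proofs are in the appendixes.

## 2. SSM WITH SEARCH-DEPENDENT MEMORY

The outputs $Y_{i1},Y_{i2},\ldots$ of solution $i\in\{1,\ldots,v\}$ are i.i.d. $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and different solutions are independent. Larger means are better. We write $\bar Y_i(n)$ for the average of the first $n$ outputs, $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\phi_s$ for the $N(0,s)$ density.

### 2.1 The Procedure

Fix an indifference level $\delta>0$ and a first-stage size $n_0\ge2$. Let $\lambda=\delta/2$ and $f=n_0-1$. A call with $\kappa$ candidates and nominal error $\alpha$ has *pairwise level* $\gamma=\alpha/(\kappa-1)$, which we assume is below $1/2$.

**Procedure SSM**

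(1) *Initialization.* Candidate $i$ arrives with $n_i$ observations. If $n_i<n_0$, raise it to $n_0$. Let $S_{ij}^2$ be the sample variance of the first $n_0$ differences $Y_{ip}-Y_{jp}$, and set
$$a_{ij}=\frac{fS_{ij}^2}{2\delta}\left[(2\gamma)^{-2/f}-1\right].\tag{1}$$

(2) *Screening.* For $r=n_0,n_0+1,\ldots$, bring each survivor $i$ up to $m_i=\max\{n_i,r\}$ observations. Eliminate $i$ if some survivor $j$ has $r[\bar Y_j(m_j)-\bar Y_i(m_i)]>(a_{ij}-r\lambda)^+$.

(3) *Stopping.* When one candidate is left, or $r$ exceeds every $a_{ij}/\lambda$, select the survivor with the largest average.

The positive part in Step (2) is the convention of Kim and Nelson [2001]. It prevents two candidates from eliminating each other.

We say that $i$ *loses to* $j$ if $j$ eliminates $i$ in Step (2) or is preferred to it in Step (3). In either case the current sample sizes satisfy
$$\bar Y_j(m_j)-\bar Y_i(m_i)\ \ge\ \left(\frac{a_{ij}}{\min\{m_i,m_j\}}-\lambda\right)^+.\tag{2}$$
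Conversely, if $\kappa=2$ and the inherited sizes satisfy (2) strictly, then SSM selects $j$ without further sampling.

### 2.2 Kinds of Memory

Memory is *adaptive* if it is produced by a sequential rule that terminates almost surely. At each step the rule either samples a solution or stops. It may use everything observed so far, together with independent randomization, which can include the outputs of noncandidates.

Memory is *arbitrary* if the $n_i$ are any finite random variables. This class covers, for example, the number of replications finished within a clock-time budget. That number can carry information about the unfinished replication; see Luo et al. [2015] for related effects in parallel simulation.

### 2.3 Brownian Representation

Consider solutions 1 and 2 with $\mu_1-\mu_2\ge\delta$, and treat $a=a_{12}$ as a constant. Define
$$\sigma^2=\sigma_1^2+\sigma_2^2,\quad p_i=\frac{\sigma_i^2}{\sigma^2},\quad N=\frac a\lambda,\quad x=\frac{a\delta}{\sigma^2},\quad b=\sqrt{x/2}.$$
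There are independent standard Brownian motions $B_1,B_2$ such that, with $U_i(t)=B_i(t)/t$,
$$\mu_1-\bar Y_1(n)=\frac{\sigma_1U_1(n/N)}{\sqrt N},\qquad \bar Y_2(n)-\mu_2=\frac{\sigma_2U_2(n/N)}{\sqrt N}.$$
Put $t_i=m_i/N$ and $t=\min\{t_1,t_2,1\}$. Then (2) with $(i,j)=(1,2)$ implies
$$D\equiv\sqrt{p_1}\,U_1(t_1)+\sqrt{p_2}\,U_2(t_2)\ \ge\ b(1+1/t).\tag{3}$$
The two conditions are equivalent when $\mu_1-\mu_2=\delta$. If $\delta\to0$ with $x$ fixed, the mesh $1/N$ of the observation grid tends to zero.

We use two standard facts about a standard Brownian motion $B$. First, $sB(1/s)$ is again a standard Brownian motion. Second, for $c>0$,
$$\Pr\{B(u)>c+\nu u\text{ for some }u\le1\}=\bar\Phi(c+\nu)+e^{-2c\nu}\Phi(\nu-c).\tag{4}$$
For $\nu>0$, the probability without the restriction $u\le1$ is $e^{-2c\nu}$.

## 3. PROPERTIES OF SSM

Under time inversion, the largest average attainable at any later sample size becomes a running maximum. We therefore begin with an inequality for sums of running maxima (see Appendix A for the proof).

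LEMMA 3.1. *Let $W_1,\ldots,W_k$ be independent driftless Brownian motions whose variance parameters $p_i>0$ sum to 1, and let $M_i(s)=\max_{u\le s}W_i(u)$. Let $c,\nu>0$ and $s_0\ge0$. Let $E$ be a sum of independent exponential variables with means $p_i/(2\nu)$. Then*
$$\Pr\Big\{\sum_iM_i(s)\ge c+\nu s\text{ for some }s\ge s_0\Big\}\ \le\ 2^k\,\mathrm E[\psi(c+E)]\ \le\ e^{-2c\nu}\prod_{i=1}^k\frac2{1+p_i},$$
*where $\psi(y)=\nu\int_{s_0}^\infty\phi_s(y+\nu s)\,ds$.*

The bound is exact when $k=1$ and $s_0=0$. For $k=2$ the product equals $4/(2+p_1p_2)\le2$. This leads to our main guarantee (see Appendix B).

THEOREM 3.2. *Let $\mu_i-\mu_j\ge\delta$. With probability at least $1-4\gamma$, solution $i$ does not lose to solution $j$ in any call of SSM with pairwise level at most $\gamma$, whatever the number of calls, their candidate sets, and their memories. In particular:*

(a) *For a fixed candidate set whose best mean exceeds the others by at least $\delta$, SSM with arbitrary memory selects the best with probability at least $1-4\alpha$.*

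(b) *Suppose that every call in an optimization run has pairwise level at most $\alpha/(4(v-1))$, and fix an optimal solution. With probability at least $1-\alpha$, it never loses to a solution that is worse by $\delta$ or more.*

Replacing $\alpha$ by $\alpha/4$ thus restores the correct-selection guarantee, and no allowance for the number of iterations is needed. These probabilities are unconditional. We make no claim conditional on a data-dependent candidate set.

Some correction is necessary, as the next result shows.

THEOREM 3.3. *Let $\kappa=2$, and fix $\alpha<1/2$, $n_0$, $\sigma_1$ and $\sigma_2$. For all sufficiently small $\delta$, and $\mu_1-\mu_2=\delta$, there is an adaptive memory under which SSM errs with probability greater than $\alpha$.*

For $n_0=10$ and $\alpha=0.10$, the rule in Appendix B has limiting error at least about $0.14$.

To find the sharp constants, we take $\kappa=2$ and known variances. We replace (1) by its limit as $f\to\infty$, namely $a=\sigma^2x/\delta$ with $\alpha=e^{-x}/2$.

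Let $\rho_{\rm ad}(\alpha;\sigma_1,\sigma_2)$ be the supremum of $\Pr\{\text{select }2\}/\alpha$ over all $\delta>0$, all means with $\mu_1-\mu_2\ge\delta$, and all adaptive memories. Let $\rho_{\rm ad}(\alpha)$ be its supremum over the variances. Define $\rho_{\rm arb}(\alpha)$ in the same way for arbitrary memory. Finally, let
$$K^*=\sup_{\beta>0}\ \sup_{\tau\ge1}\ \mathrm E\exp\left\{\beta\frac{B(\tau)}{\tau}-\frac{\beta^2}2\right\},\tag{5}$$
where $\tau$ ranges over stopping times of $B$, and $B(\tau)/\tau=0$ if $\tau=\infty$. This is an exponential-utility version of the problem of stopping an average [Chow and Robbins 1965; Shepp 1969].

THEOREM 3.4. *For two solutions with known variances, $\rho_{\rm arb}(\alpha)\le2\min\{2,\,1+x^{-1/2}\}$. As $\alpha\to0$,*
$$\rho_{\rm arb}(\alpha)\to2,\qquad\rho_{\rm ad}(\alpha)\to K^*,\qquad\rho_{\rm ad}(\alpha;\sigma_1,\sigma_2)\to1.$$
*Moreover, $1.23<K^*<1.9$.*

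The proof, in Appendix C, explains the gap between the last two limits. The most harmful searches arise when one solution contributes a fraction of order $1/x$ of the variance. They stop that solution's average at a misleading value and then sample the other solution.

## 4. COMPARISON WITH THE EFFECTIVE SAMPLE SIZE

Condition (2) credits a comparison with only the smaller of the two sample sizes. The natural alternative, following Robbins and Siegmund [1974] and Hong [2006], credits it with
$$H=\frac{\sigma^2}{\sigma_1^2/m_1+\sigma_2^2/m_2}\ \ge\ \min\{m_1,m_2\}.$$

*Procedure H* starts from the inherited sample sizes and uses the same constant $a$. If $|\bar Y_1(m_1)-\bar Y_2(m_2)|>(a/H-\lambda)^+$, it selects the larger average. Otherwise it takes one more observation from each solution and repeats. Define $\rho^H_{\rm ad}(\alpha;\sigma_1,\sigma_2)$ for this procedure as in Section 3.

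THEOREM 4.1. *For two solutions with fixed, known variances,*
$$\rho^H_{\rm ad}(\alpha;\sigma_1,\sigma_2)\sim\sqrt{\pi\ln(1/\alpha)}\qquad\text{as }\alpha\to0.$$

See Appendix D for the proof. Under the same assumptions the ratio for SSM tends to 1. Discounting the surplus observations therefore protects SSM against an unbounded inflation of its error.

## 5. CONCLUSION

For independent normal outputs, search-dependent sample sizes can break the guarantee of SSM, but by a factor of at most four. With known variances, the repair adds $\ln4$ to the exponent $x$. Our lower bounds use searches designed to mislead at a particular configuration, and we do not claim that NP+SSM+HC attains them.

We have not determined the best constant that is valid for all $\alpha$. For two solutions with known variances it lies between 2 and 4. We also lack a closed form for $K^*$, and we do not know whether Lemma 3.1 has an analogue for general light-tailed outputs.

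## APPENDIXES

### A. PROOF OF LEMMA 3.1

We decompose the path at its last passage through each level, in the spirit of the workload formula of Beneš [1963].

Let $Z(s)=\sum_iM_i(s)-\nu s$ and $F(s)=\max_{u\ge s}Z(u)$. Both tend to $-\infty$. Because $Z$ decreases at rate at most $\nu$, the nonincreasing function $F$ is Lipschitz with constant $\nu$. It is also locally constant wherever $F>Z$.

Let $g$ be the indicator of $(c-\epsilon,c)$, where $0<\epsilon<c$. A change of variables gives
$$\epsilon\,\mathbf 1\{F(s_0)\ge c\}\le\int_{s_0}^\infty g(F(s))\,|F'(s)|\,ds\le\nu\int_{s_0}^\infty g(Z(s))\,\mathbf 1\{F(s)=Z(s)\}\,ds.\tag{6}$$

Fix $s>0$ and put $E_i=\sup_{u\ge0}[W_i(s+u)-W_i(s)-\nu u]$. These are independent exponential variables with means $p_i/(2\nu)$, and they are independent of the paths up to time $s$.

Suppose that $F(s)=Z(s)$. All the maxima are nondecreasing, so each satisfies $M_i(s+u)-M_i(s)\le\nu u$ for every $u\ge0$. Hence $M_i(s)-W_i(s)\ge E_i$ for every $i$. By the reflection principle,
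$$\Pr\{M_i(s)\in dy,\ M_i(s)-W_i(s)\ge z\}=2\phi_{p_is}(y+z)\,dy,\qquad y,z>0.$$
Condition on the $E_i$, multiply these densities, and extend each integral over $y$ to the whole line. This gives
$$\mathrm E[g(Z(s));\,F(s)=Z(s)]\le2^k\int g(y)\,\mathrm E[\phi_s(y+E+\nu s)]\,dy.$$
Take expectations in (6), divide by $\epsilon$, and let $\epsilon\to0$. The first inequality follows.

For $y,s_0>0$, differentiation in $s_0$ verifies that
$$\psi(y)=\bar\Phi\left(\frac{y+\nu s_0}{\sqrt{s_0}}\right)+e^{-2\nu y}\,\Phi\left(\frac{y-\nu s_0}{\sqrt{s_0}}\right).\tag{7}$$
This increases to $e^{-2\nu y}$ as $s_0\downarrow0$. Since $\mathrm E[e^{-2\nu E}]=\prod_i(1+p_i)^{-1}$, the second inequality follows. □

### B. PROOFS OF THEOREMS 3.2 AND 3.3

Label the pair of solutions 1 and 2. By normality, $S_{12}^2$ is independent of all the averages $\bar Y_i(n)$ with $n\ge n_0$. We may therefore condition on it and use Section 2.3. By (1), $x$ is distributed as $\frac12[(2\gamma)^{-2/f}-1]\chi_f^2$, so
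$$\mathrm E[e^{-x}]=2\gamma.\tag{8}$$

PROOF OF THEOREM 3.2. Let $W_i(s)=\sqrt{p_i}\,U_i(1/s)$. If (3) holds for some $t_1,t_2$, then $s=1/t$ is at least $\max\{1/t_1,1/t_2,1\}$, and
$$M_1(s)+M_2(s)\ge b+bs.\tag{9}$$
By Lemma 3.1 this has conditional probability at most $2e^{-x}$.

By (8), the probability that (2) holds for some $m_1,m_2\ge n_0$ is therefore at most $4\gamma$. This event does not refer to any particular call, and lowering the pairwise level only shrinks it. Parts (a) and (b) follow from the Bonferroni inequality. □

PROOF OF THEOREM 3.3. After the first stage, sample the two solutions equally until (2) holds strictly or the common sample size is at least $\lfloor N\rfloor$. Then call SSM.

When $t_1=t_2=t\le1$, the process $tD$ is a standard Brownian motion, and (3) reads $tD\ge b+bt$. A strict crossing is detected on every sufficiently fine grid. By (4), (8) and Fatou's lemma, the lower limit of the error probability as $\delta\to0$ is at least
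$$\mathrm E\left[\tfrac12e^{-x}+\bar\Phi(2b)\right]=\alpha+\mathrm E[\bar\Phi(\sqrt{2x})]>\alpha.\qquad\square$$

With known variances, the same rule shows that $\rho_{\rm ad}(\alpha;\sigma_1,\sigma_2)>1$.

### C. PROOF OF THEOREM 3.4

Let $\theta_i=\sqrt{2xp_i}$ and $G_i(u)=\theta_iU_i(u)-\theta_i^2/2$. Then (3) becomes
$$t\,[G_1(t_1)+G_2(t_2)]\ge x.\tag{10}$$

#### C.1 Upper Bound for Arbitrary Memory

Apply Lemma 3.1 to (9) with $s_0=1$, and put $R=2bE$. We use the bounds $\bar\Phi(z)\le\phi_1(z)/z$ and $\Phi(z)\le\frac12+z/\sqrt{2\pi}$ for $z>0$. Equation (7) gives
$$\psi(b+E)=\bar\Phi(2b+E)+e^{-x-R}\Phi(E)\le\tfrac12e^{-x-R}\left[1+\frac{1+R}{\sqrt{\pi x}}\right].$$
Now $\mathrm E[e^{-R}]=1/(2+p_1p_2)\le\frac12$, and
$$\mathrm E[Re^{-R}]=\mathrm E[e^{-R}]\sum_i\frac{p_i}{1+p_i}\le\frac13.$$
The error probability is thus at most $e^{-x}[1+5/(3\sqrt{\pi x})]\le e^{-x}(1+x^{-1/2})$. By Appendix B it is also at most $2e^{-x}$.

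#### C.2 Lower Bounds

Fix $\beta>0$. For large $x$, choose the variances so that $\theta_1=\beta$, and let $\mu_1-\mu_2=\delta$. Let $\tau\ge1$ be a function of $B_1$ that takes finitely many dyadic values. Choose $\delta$ so that $N$ is a large power of 2.

Take $\tau N$ observations from solution 1, and put $y=G_1(\tau)$. Then sample solution 2 until its scaled sample size $u$ satisfies $u[G_2(u)+y]>x$ or $u=1$. In the former case SSM errs. If $\tau$ is a stopping time, this memory is adaptive, because the Brownian bridges between grid points can be supplied by independent randomization.

As $N\to\infty$, (4) shows that the conditional error probability has lower limit at least
$$e^{-x+y/p_2}\,\Phi\left(-\frac{\beta^2/2+y}{\theta_2}\right).$$
After division by $\alpha$, this tends to $e^y$ as $x\to\infty$. By Fatou's lemma, the lower limit of the worst-case ratio is at least $\mathrm E[e^{G_1(\tau)}]$.

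The variable $U^*=\sup_{u\ge1}U_1(u)$ has the law of $|N(0,1)|$. By dominated convergence, the lower bound therefore extends to all $\tau\in[1,\infty]$, using the approximations $\min\{\lceil2^m\tau\rceil2^{-m},m\}$.

Stopping times give $\liminf\rho_{\rm ad}\ge K^*$. Taking $\tau$ to be the maximizer of $U_1$ on $[1,\infty)$ gives
$$\liminf\rho_{\rm arb}\ge\mathrm E[e^{\beta U^*-\beta^2/2}]=2\Phi(\beta).$$
Letting $\beta\to\infty$ and using Section C.1 proves that $\rho_{\rm arb}\to2$.

#### C.3 Upper Bounds for Adaptive Memory

Take any sequence of instances with $x\to\infty$. The search followed by SSM is a sequential sampling rule. Let $T_1,T_2$ be its final scaled sample sizes, and write $G_i=G_i(T_i)$ and $t=\min\{T_1,T_2,1\}$. Let $\mathcal E$ be the event that the rule terminates with (10) true. Every error belongs to $\mathcal E$.

Condition (10) is symmetric in the two solutions. Passing to a subsequence, we may assume that $\theta_1\le\theta_2$, and that $\theta_1$ either tends to infinity or stays bounded.

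Fix $\eta\in(0,1/2)$. By Lemma 3.1 with $s_0=1/(1-\eta)$, and by (7),
$$\Pr\{\mathcal E,\ t\le1-\eta\}\le4\psi(b)=o(e^{-x}).$$
We therefore include the condition $t>1-\eta$ in $\mathcal E$.

Below, $Q$ is a measure under which $B_1$ and $B_2$ have specified drifts, and $\tilde U_i$ is $U_i$ minus its drift. We put $\omega_i=\max_{|u-1|\le\eta}|\tilde U_i(u)-\tilde U_i(1)|$. The symbol $\epsilon(\eta)$ denotes quantities that tend to zero with $\eta$, uniformly along the sequence.

*Case 1: $\theta_1\to\infty$.* Fix $g>0$, and let $\{i,j\}=\{1,2\}$. On $\mathcal E\cap\{G_i\le y\}$ we have $u[G_j(u)+y]\ge x$ for some $u$. The latter event depends only on $B_j$, and its probability is at most $e^{-x+y/p_j}$. Hence
$$\Pr\{\mathcal E,\ G_i\le-g\}\le e^{-x-g}.$$
By independence, for large $x$,
$$\Pr\{\mathcal E,\ |G_i|\le g\}\le\Pr\Big\{\sup_{u\ge1/2}G_i(u)\ge-g\Big\}\,e^{-x+g/p_j}\le e^{g/4-\theta_i^2/16}\,e^{-x+g/p_j}.$$
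This is $o(e^{-x})$, because $1/p_j=1+\theta_i^2/\theta_j^2=o(\theta_i^2)$.

It remains to treat $G_1,G_2>g$. Let $Q$ give $B_i$ the drift $\theta_i$ for $i=1,2$. The log likelihood ratio at termination is
$$T_1G_1+T_2G_2\ge x+g(T_1+T_2-2t).$$
By Wald's likelihood ratio identity, the part with $\max_iT_i>1+\eta$ has probability at most $e^{-x-g\eta}$.

On the remaining part, $|T_i-1|\le\eta$ for both $i$. Condition (10) gives $\sum_i\theta_i\tilde U_i(T_i)\ge0$, and so
$$\sum_i\sqrt{p_i}\,\tilde U_i(1)\ge-\omega_1-\omega_2.$$
The left side is standard normal under $Q$, so this event has $Q$-probability at most $\frac12+\epsilon(\eta)$. Altogether,
$$\limsup e^x\Pr\{\mathcal E\}\le2e^{-g}+e^{-g\eta}+\tfrac12+\epsilon(\eta).$$
Letting $g\to\infty$ and then $\eta\to0$ gives the bound $1/2$. This case includes fixed variances, so $\rho_{\rm ad}(\alpha;\sigma_1,\sigma_2)\to1$.

*Case 2: $\theta_1$ is bounded.* The variable $\Gamma=\sup_{u\ge1/2}|G_1(u)|$ has uniformly Gaussian tails. At a cost of $o(e^{-x})$, we may assume that $\Gamma\le x/2$.

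Let $Q$ give $B_2$ the drift $\theta_2$ and leave $B_1$ unchanged. On $\mathcal E$ we have $G_2\ge x-\Gamma\ge x/2$. The log likelihood ratio therefore satisfies
$$T_2G_2\ge x-tG_1+(T_2-t)x/2.$$
Apply Wald's identity conditionally on the entire path $B_1$. The part with $T_2>1+\eta$ has probability at most $e^{-x-\eta x/2}\,\mathrm E[e^\Gamma]$. The part with $\Gamma>\eta\theta_2$ has probability at most $e^{-x}\,\mathrm E[e^\Gamma;\Gamma>\eta\theta_2]$. Both are $o(e^{-x})$.

On what remains, $\theta_2\tilde U_2(T_2)=G_2-\theta_2^2/2\ge-\Gamma\ge-\eta\theta_2$. Thus the event
$$J=\Big\{\max_{|u-1|\le\eta}\tilde U_2(u)\ge-\eta\Big\}$$
occurs, and $Q(J)=\frac12+\epsilon(\eta)$.

Let $\tau=\max\{T_1,1\}$. If the rule does not terminate under $Q$, then $T_1\le\infty$ denotes the total scaled sample size of solution 1. Given $B_2$ and the randomization, $\tau$ is a stopping time of $B_1$. On $\mathcal E$ we also have $tG_1\le G_1(\tau)+\theta_1\omega_1+\eta\Gamma$. Therefore
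$$
\begin{aligned}
e^x\Pr\{\mathcal E\}&\le\mathrm E_Q[e^{G_1(\tau)};J]+\mathrm E\left[e^\Gamma(e^{\theta_1\omega_1+\eta\Gamma}-1)\right]+o(1)\\
&\le K^*Q(J)+\epsilon(\eta)+o(1).
\end{aligned}
$$
Letting $\eta\to0$ gives the bound $K^*/2$. Since $K^*\ge1$, the two cases and Section C.2 show that $\rho_{\rm ad}\to K^*$.

#### C.4 Bounds on $K^*$

Take $\beta=1$ and $\tau=\inf\{u\ge1:B(u)\ge u/2\}$. The event $\tau=1$ contributes $\Phi(1/2)$ to (5). The event $1<\tau<\infty$ has payoff 1, and its probability is
$$\mathrm E[e^{B(1)-1/2};\,B(1)<1/2]=\bar\Phi(1/2).$$
Otherwise the payoff is $e^{-1/2}$. Hence $K^*\ge1+e^{-1/2}[2\Phi(1/2)-1]>1.23$.

For the upper bound, let $G$ be the exponent in (5), and let $U^*=\sup_{u\ge1}B(u)/u$. Bounding $B(\tau)/\tau$ by $U^*$ gives $\mathrm E[e^G]\le2\Phi(\beta)$. Separating the cases $G\ge0$ and $G<0$ gives
$$e^G\le e^{\tau G}\,\mathbf 1\{\tau<\infty\}+\min\{1,e^{\beta U^*-\beta^2/2}\}.$$
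The first term has mean at most 1 by optional stopping. The second has mean at most $4\bar\Phi(\beta/2)$. Using $2\Phi(\beta)$ for $\beta\le1.6$ and $1+4\bar\Phi(\beta/2)$ for $\beta>1.6$ gives $K^*<1.9$. □

### D. PROOF OF THEOREM 4.1

Let $X_i(\xi)=B_i(p_i\xi)/\sqrt{p_i}$, which are independent standard Brownian motions. Define
$$\xi_i=\frac{t_i}{p_i},\qquad h=\frac HN=\frac{\xi_1\xi_2}{\xi_1+\xi_2},\qquad w=\frac{\xi_2}{\xi_1+\xi_2}.$$
An error requires that, at termination,
$$D=\frac{X_1(\xi_1)}{\xi_1}+\frac{X_2(\xi_2)}{\xi_2}\ \ge\ b\left(1+\frac1{\min\{h,1\}}\right).\tag{11}$$
When $\mu_1-\mu_2=\delta$, strict inequality at the inherited sizes forces an error.

For $q\in(0,1)$, let $Q_q$ give $X_1$ and $X_2$ the drifts $2bq$ and $2b(1-q)$. Expanding its log likelihood ratio around $q=w$ gives
$$\ln L_q=h(2bD-x)+2b[X_1(\xi_1)-X_2(\xi_2)](q-w)-\frac{xh\,(q-w)^2}{w(1-w)}.\tag{12}$$
We use the method of mixtures [Robbins 1970] with the arcsine density $A(q)=1/(\pi\sqrt{q(1-q)})$. This choice makes
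$$A(w)\int_{-\infty}^\infty\exp\left\{-\frac{xh\,(q-w)^2}{w(1-w)}\right\}dq=\frac1{\sqrt{\pi xh}}\tag{13}$$
independent of $w$.

#### D.1 Upper Bound

Put $V_i(s)=sX_i(1/s)$ and $s_i=1/\xi_i$. Then $D=V_1(s_1)+V_2(s_2)$ and $1/h=s_1+s_2$. Each $\sup_s[V_i(s)-\nu s]$ is exponential with rate $2\nu$, so
$$\Pr\{D\ge c+\nu/h\text{ for some }s_1,s_2\}=(1+2c\nu)e^{-2c\nu}.$$

Fix $\eta\in(0,1/2)$. When $h<1-\eta$, apply this formula with $c=\frac b2\left(1+\frac1{1-\eta}\right)$ and $\nu=c(1-\eta)$. When $h>1+\eta$, apply it with $c=b$ and $\nu=b(1+\eta)$. In each case (11) implies $D\ge c+\nu/h$, and $2c\nu/x$ is a constant greater than 1. Errors with $|h-1|>\eta$ thus have probability $o(e^{-x})$.

Next suppose that $h\ge1/2$ and $w<x^{-3/4}$. Then $s_1=w/h\le2x^{-3/4}$. Since (11) implies $D\ge b+b(s_1+s_2)$, conditioning on $V_1$ bounds the probability of such an error by
$$e^{-x}\,\mathrm E\Big[\max_{s\le2x^{-3/4}}e^{2b[V_1(s)-bs]}\Big]=e^{-x}\,\mathrm E\Big[\max_{u\le4x^{1/4}}e^{B(u)-u/2}\Big]=O(x^{1/4}e^{-x}).$$
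The last step sums the maxima over unit intervals, each of which has the same finite mean. The same bound holds when $1-w<x^{-3/4}$.

Let $\mathcal E'$ be the remaining errors. On $\mathcal E'$, integrate $A(q)L_q$ over the interval $|q-w|\le\eta w(1-w)$, using the following facts.

- The first term of (12) is at least $x$.
- By symmetry of the interval, dropping the linear term in (12) cannot increase $\int L_q\,dq$.
- On the interval, $A(q)\ge A(w)/\sqrt{1+\eta}$.
- Because $xw(1-w)\to\infty$ uniformly, the interval carries a fraction $1-o(1)$ of the Gaussian integral (13).

The integral is therefore at least $(1-o(1))\,e^x/[(1+\eta)\sqrt{\pi x}]$. Wald's identity gives
$$\Pr\{\mathcal E'\}\le(1+\eta+o(1))\sqrt{\pi x}\,e^{-x}\int_0^1A(q)\,Q_q\{\mathcal E',\ |w-q|\le\eta\}\,dq.$$

Under $Q_q$ we have $D=2b+\tilde V_1(w/h)+\tilde V_2((1-w)/h)$, where $\tilde V_1,\tilde V_2$ are independent standard Brownian motions. An error requires $D\ge2b$. The probability in the integrand is thus at most
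$$\Pr\Big\{\max_{|h-1|\le\eta,\ |w-q|\le\eta,\ 0\le w\le1}\big[\tilde V_1(w/h)+\tilde V_2((1-w)/h)\big]\ge0\Big\}.$$
This does not depend on $x$ or on the rule, and it decreases to $1/2$ as $\eta\downarrow0$. Dominated convergence gives $\limsup\rho^H_{\rm ad}/\sqrt{\pi x}\le1$.

#### D.2 Lower Bound

Let $\mu_1-\mu_2=\delta$. Our search keeps the two centered sums level. For $z>0$, take $\xi_i(z)=\inf\{\xi:X_i(\xi)>z\}$. At these sample sizes $hD=z$, and the linear term of (12) vanishes.

Put $b'=b+1/x$, and define
$$\zeta=\inf\{z>0:z-bh(z)\ge b'\},\qquad C=\{\zeta\le b+b'\}.$$
The function $h(z)$ is nondecreasing and right-continuous. On $C$ we therefore have $\zeta-bh(\zeta)=b'$ and $h(\zeta)\le1$. Thus (11) holds strictly at $\zeta$, and the first term of (12) equals $2bb'=x+o(1)$.

The likelihood ratios $L_q$ are martingales in $z$. Writing $\bar L=\int_0^1A(q)L_q\,dq$ at level $\zeta$, we obtain
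$$\Pr\{C\}=\int_0^1A(q)\,\mathrm E_{Q_q}[1/\bar L;\,C]\,dq.\tag{14}$$

Fix $q$. Realize the measures $Q_q$ for all $x$ by adding the drifts to fixed Brownian paths $\tilde X_1,\tilde X_2$. As $x\to\infty$, uniformly for $b\le z\le b+b'$,
$$\xi_1(z)=\frac z{2bq}+o(1),\qquad\xi_2(z)=\frac z{2b(1-q)}+o(1).$$
Hence $w\to q$ and $h(z)=z/(2b)+o(1)$. On $C$, the identity $\zeta=b'+bh(\zeta)$ then forces $h(\zeta)\to1$. By (12) and (13), $\bar L\sim e^x/\sqrt{\pi x}$.

The event $C$ occurs whenever $h(b+b')\le1$, that is, whenever $D-2b\ge1/x$ at level $b+b'$. At that level $D-2b$ converges to
$$q\tilde X_1(1/q)+(1-q)\tilde X_2(1/(1-q)),$$
which is positive with probability $1/2$. Fatou's lemma in (14) yields $\Pr\{C\}\ge(\frac12-o(1))\sqrt{\pi x}\,e^{-x}$.

It remains to implement this search with discrete observations, for fixed $x$. By right-continuity, on $C$ the inequality (11) holds strictly at some rational level. A finite set of levels therefore captures all but an arbitrarily small part of $\Pr\{C\}$.

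Visit these levels in increasing order. At each level, sample each solution until its $X_i$ first exceeds the level. Stop if (11) holds strictly or no levels remain. This rule is adaptive, and it terminates almost surely by recurrence. As $\delta\to0$, its passage times converge to the $\xi_i(z)$, so strict inequalities persist.

Thus $\rho^H_{\rm ad}\ge\Pr\{C\}/\alpha\ge(1-o(1))\sqrt{\pi x}$. Since $x\sim\ln(1/\alpha)$, the proof is complete. □
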